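\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\vb}{\mathbf{b}}
\newcommand{\vQ}{\mathbf{Q}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\T}{\mathrm{T}}

\title{Local search in quadratic binary optimization\\ is exponential up to half the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $\varepsilon>0$ we construct a sparse quadratic function of $n$ binary variables on which every $k$-flip local search method takes $2^{\Omega(n)}$ steps, simultaneously for all $1\le k\le(1/2-\varepsilon)n$. A second construction forces $2^{n-o(n)}$ steps whenever $k\to\infty$ and $k=o(n)$. The constant $1/2$, the base $2$, and the range $k=o(n)$ are best possible.
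\end{abstract}

\section{Introduction}
Unconstrained quadratic binary optimization is the problem
\begin{equation}\label{eq:qubo}
\min_{\vx\in\{0,1\}^n} f(\vx),\qquad f(\vx)=\tfrac12\vx^\T\vQ\vx+\vb^\T\vx,
\end{equation}
with integer data and $\vQ$ symmetric. Call a sequence of binary vectors a \emph{$k$-descent} if $f$ strictly decreases along it and consecutive vectors are at Hamming distance at most $k$. A \emph{$k$-minimum} is a vector with no better vector within distance $k$. A \emph{$k$-flip local search method} follows a $k$-descent from a prescribed initial vector to a $k$-minimum, choosing its steps by an arbitrary rule. We count only the steps, so our lower bounds hold even if searching the neighborhood is free. We call $f$ \emph{$d$-sparse} if each row of $\vQ$ has at most $d$ nonzero off-diagonal entries. Additive constants in $f$ are ignored, and logarithms are binary.

For $k=1$, finding a local minimum is complete for the class PLS of \cite{JPY}, and on some instances every method needs exponentially many steps \cite{SY}. Papp \cite{Papp} gave an explicit instance that forces $\Theta(2^{n/4})$ steps. By replacing each variable with $k$ copies, he obtained $n$-variable instances that force $\Theta(2^{n/(4k)})$ steps of $k$-flip search. Other work has made the $1$-flip examples sparse. They exist for maximum cut in graphs of degree four \cite{MT,MS}, for $3$-sparse quadratics \cite{HHH}, and for cubic functions of pathwidth three \cite{KV}.

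Much less seems to be known about the dependence on $k$, and we know of no bound for \eqref{eq:qubo} that is valid for all methods and improves on $2^{\Theta(n/k)}$ as $k$ grows. Copying cannot yield more than $2^{n/k}$ steps, whichever $1$-flip instance is copied, and this is polynomial once $k\ge n/\log n$. It also needs a new instance for each $k$, because the initial vector is a $(k-1)$-minimum. If arbitrary objective functions are allowed, long paths without shortcuts are classical: they appear as circuit codes \cite{Singleton,Wyner} and as long path problems \cite{HGD,Rudolph}. The difficulty is to describe such a path by a quadratic function without spending too many variables.

In this note we determine for which $k$ the worst case is $2^{\Omega(n)}$. Section~\ref{sec:radius} gives one explicit $O(1)$-sparse instance that forces $2^{\Omega(n)}$ steps for every $k$ from $1$ to $(1/2-\varepsilon)n$. Section~\ref{sec:base} is concerned with the exponent. For fixed $k$ it raises the bound $2^{n/(4k)}$ to $2^{(1-O(1/k))n}$, and for $k=\delta n$ it attains at least half of the Gilbert--Varshamov exponent. That construction is probabilistic, and its objective is the square of an affine function. Section~\ref{sec:upper} contains the upper bounds; in particular, $2n+1$ steps always suffice when $k\ge\lfloor n/2\rfloor$. We do not determine the exact exponent for fixed $k$ or for fixed $0<\delta<1/2$.

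\section{The construction for neighborhoods of linear radius}\label{sec:radius}

We build a counter whose state is stored in an error-correcting code. Every vector that is at least as good as the initial one will represent a value of the counter. Nearby vectors will represent nearby values, and local minima will occur only when the counter is almost full.

It is convenient to use terms of higher degree first. The following lemma removes them without creating local minima. It combines the identity of Freedman and Drineas \cite{FD} for a negative monomial with a lightly weighted circuit that breaks ties, in the spirit of the PLS reductions in \cite{Krentel,SY}.

\begin{lem}\label{lem:quad}
Let $F=q+\varphi_1+\dots+\varphi_m$, where $q$ is a $d$-sparse integer quadratic, each $\varphi_j$ is an integer-valued function of at most $d$ binary variables, and each variable occurs in at most $d$ of the $\varphi_j$. There is an $O_d(1)$-sparse integer quadratic $f(\vx,\vz)$, with $O_d(m)$ new variables $\vz$, such that
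\begin{enumerate}
\item[(a)] for every $\vx^0$ there is a $\vz^0$ such that $f(\vx,\vz)\le f(\vx^0,\vz^0)$ implies $F(\vx)\le F(\vx^0)$;
\item[(b)] if $(\vx,\vz)$ is a $1$-minimum of $f$, then $\vx$ is a $1$-minimum of $F$.
\end{enumerate}
For fixed $d$, both $f$ and $\vz^0$ are computable in polynomial time, and the coefficients grow by $O(\log(m+2))$ bits.
\end{lem}

\begin{proof}
Expand each nonnegative function $\max\varphi_j-\varphi_j$ by its truth table. Up to a constant, this gives $F=q-\sum_C\omega_C\,C(\vx)$, with $O_d(m)$ conjunctions $C$ of literals on distinct variables and positive integers $\omega_C$. Let $\nu_C(\vx)$ be the number of false literals of $C$, an affine function of $\vx$. Since $-C(\vx)=\min_{z\in\{0,1\}}z(\nu_C(\vx)-1)$, the quadratic
\[
\Phi(\vx,\vz)=q(\vx)+\sum_C\omega_C z_C\,(\nu_C(\vx)-1)
\]
satisfies $\min_\vz\Phi(\vx,\vz)=F(\vx)$.

Write $\vx^{(i)}$ for $\vx$ with $x_i$ flipped, and call $i$ \emph{improving} if $F(\vx^{(i)})<F(\vx)$. Put $\beta_C(\vx)=C(\vx^{(i)})$, where $i$ is the least improving index among the variables of $C$; if there is none, put $\beta_C(\vx)=0$. Each $\beta_C$ depends on $O_d(1)$ variables, and each variable affects $O_d(1)$ of the $\beta_C$. Write $\beta_C=\sum_{D\in\mathcal D_C}D$ as a sum of $O_d(1)$ mutually exclusive conjunctions, and define
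\[
\Psi=\sum_C\Big(z_C+\sum_{D\in\mathcal D_C}z_{C,D}\,\big(6\nu_D(\vx)-3-2z_C\big)\Big),\qquad f=M\Phi+\Psi.
\]
Here $M\ge2$ is an integer of size $O_d(m+1)$ with $|\Psi|<M/2$ everywhere. The claims on sparsity and size are immediate.

For (a), take $z^0_C=C(\vx^0)$ and $z^0_{C,D}=0$, so that $\Phi(\vx^0,\vz^0)=F(\vx^0)$. If $f(\vx,\vz)\le f(\vx^0,\vz^0)$, then $F(\vx)\le\Phi(\vx,\vz)<F(\vx^0)+1$, and $F$ is integer-valued.

For (b), let $(\vx,\vz)$ be a $1$-minimum. The coefficient of $z_{C,D}$ is negative if $\nu_D=0$ and positive otherwise, so $z_{C,D}=D(\vx)$. The coefficient of $z_C$ is then $M\omega_C(\nu_C-1)+1-2\beta_C$. Hence
\[
z_C=1\ \text{ if }\nu_C=0,\qquad z_C=\beta_C(\vx)\ \text{ if }\nu_C=1,\qquad z_C=0\ \text{ if }\nu_C\ge2,
\]
and $\Phi(\vx,\vz)=F(\vx)$. Suppose that some index is improving, and let $i$ be the least one. We claim that $z_C(\nu_C(\vx^{(i)})-1)=-C(\vx^{(i)})$ for every $C$. This is clear if $C$ does not contain $x_i$. Otherwise the flip changes $\nu_C$ by one. If $\nu_C(\vx)\ne1$, both sides are zero. If $\nu_C(\vx)=1$, then $z_C=\beta_C(\vx)=C(\vx^{(i)})$, and the claim again holds. Thus $\Phi(\vx^{(i)},\vz)=F(\vx^{(i)})\le\Phi(\vx,\vz)-1$, so flipping $x_i$ decreases $f$, a contradiction.
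\end{proof}

We also need a standard family of codes.

\begin{lem}[\cite{Spielman,ABNNR}]\label{lem:code}
For fixed $\eta>0$ one can construct, in time polynomial in $K$, a Boolean circuit with $O_\eta(K)$ gates of fan-in at most two that computes a map $E:\{0,1\}^K\to\{0,1\}^J$, $J=O_\eta(K)$, under which distinct words have images at distance at least $(1/2-\eta)J$.
\end{lem}

\begin{proof}
Spielman \cite{Spielman} constructs in polynomial time binary codes of constant rate and constant relative distance that have encoding circuits of linear size. Pad the codewords with zeros and place their bits on the $O(K)$ vertices of an explicit constant-degree expander \cite{HLW}. Let $\gamma>0$ be the relative distance after padding. A fixed power of the expander is a $D$-regular multigraph whose nontrivial normalized eigenvalues are at most $\sqrt{2\eta\gamma}$ in absolute value. By the expander mixing lemma, every vertex set of density at least $\gamma$ has a neighborhood of density at least $1-2\eta$. As in \cite{ABNNR}, let each vertex collect the $D$ bits at its neighbors, and output all $2^D$ parities of these bits. Two different $D$-tuples disagree on exactly half of the parities.
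\end{proof}

Fix $0<\varepsilon<1/2$, and put $\eta=\varepsilon/2$ and $L=\lceil4/\eta\rceil$. The positive integers $K$ and $R$ are chosen below. There are three kinds of variables.

\emph{Gates.} A gate is a variable together with a prescribed value, which is a Boolean function of at most two other gates. A \emph{round} is a list of $s=O_\varepsilon(K)$ gates. Its first $K$ gates $u_0,\dots,u_{K-1}$ \emph{hold} the number $\sum_l2^lu_l$. Each remaining gate reads only earlier gates of the round. Among them are distinct gates computing the carries $c_l=u_0\cdots u_{l-1}$ for $0\le l<K$ (so $c_0=1$) and the $J$ \emph{outputs} $E(u_0,\dots,u_{K-1})$. By inserting copy gates we ensure that each gate is read at most twice within its round.

Arrange $L$ rounds in a cycle, and number their gates $v_g$, $g\in\mathbb Z_{Ls}$, consecutively. Thus $u_{i,l}=v_{is+l}$ is the gate $u_l$ of round $i\in\mathbb Z_L$. Its prescribed value is $u_{i-1,l}\oplus c_{i-1,l}$, so each round should hold one more than the previous round, modulo $2^K$. Every gate $g$ reads only gates among $g-s,\dots,g-1$. Put $e_g=0$ if $v_g$ has its prescribed value, in which case we call the gate \emph{correct}, and $e_g=1$ otherwise.

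\emph{Pointer.} The variables $a_0,\dots,a_{Ls-1}$ form a twisted ring counter. Extend them to all integer indices by $a_{g+Ls}=1-a_g$, and put
\[
\pi[g,g']=|a_{g-1}-a_{g'}|\quad(g\le g'<g+Ls),\qquad \pi_g=\pi[g,g].
\]
These quantities do not change when the indices are shifted by $Ls$, and $\sum_{g\in\mathbb Z_{Ls}}\pi_g$ is always odd. If this sum is $1$, the index $p$ with $\pi_p=1$ is called the \emph{pointer}. In that case $\pi[g,g']=1$ exactly when $p$ lies in the cyclic interval $[g,g']$, and flipping $a_p$ moves the pointer to $p+1$.

\emph{Chains.} Let $\mathcal O$ be the set of all $LJ$ output gates. For $g\in\mathcal O$ put $y_{g,0}=v_g$, and add variables $y_{g,1},\dots,y_{g,R}$. For $0\le j<R$ put $w_{g,j}=|y_{g,j}-y_{g,j+1}|$; if $w_{g,j}=1$, the chain has a \emph{break} at $j$. The chains repeat the codewords so often that all other variables form a small minority.

We define a penalty $P$, a clock $\tau$, and a measure $\lambda$ of the work left at the pointer:
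\begin{align*}
P&=\Big(\sum_g\pi_g-1\Big)+\sum_g\big(1-\pi[g-s,g]\big)e_g
+\sum_{g\in\mathcal O}\Big(\sum_{j=0}^{R-1}w_{g,j}-\pi_g(1-e_g)\,|y_{g,0}-y_{g,R}|\Big),\\
\tau&=\sum_g(g\bmod s)\,\pi_g+s\sum_{i\in\mathbb Z_L}\sum_{l=0}^{K-1}2^l\Big(\pi[is+l+1,\,is+l+s]\,u_{i,l}+\pi_{is+l+s}\,c_{i,l}\Big),\\
\lambda&=(R+1)\sum_g\pi_ge_g+\sum_{g\in\mathcal O}\sum_{j=0}^{R-1}(R-j)\,w_{g,j}.
\end{align*}
Let
\[
F=WP-(R+2)\tau+\lambda,
\]
where the integer $W$ exceeds the difference between any two values of $\lambda-(R+2)\tau$.

The terms containing the $w_{g,j}$ form a $2$-sparse quadratic. The rest of $F$ is a sum of $O(Ls)$ functions of at most six variables, and each variable occurs in a bounded number of them. So Lemma~\ref{lem:quad} applies with an absolute constant $d$. It gives a quadratic $f_n$ in the $LJR$ chain variables and at most $C_0Ls$ others, where $C_0$ is absolute. Choose $\kappa=\kappa(\varepsilon)>0$ so small that $K=\lfloor\kappa n\rfloor$ gives $C_0Ls+LJ\le\eta n$, and put $R=\lceil(1-\eta)n/(LJ)\rceil$. Then $f_n$ has at most $n$ variables, and we add unused ones to reach $n$. We can take $W=2^{O(n)}$.

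In the initial vector $\vx^0$, the pointer is $0$ and round $i$ holds $2^{K-1}-(L-1-i)$ for $0\le i<L$. All gates other than $u_{0,0},\dots,u_{0,K-1}$ are correct, and there are no breaks. Take $\vz^0$ from Lemma~\ref{lem:quad}(a). After complementing some variables of $f_n$, the vector $(\vx^0,\vz^0)$ becomes $(0,\dots,0)$; in the proof we keep the original variables.

\begin{thm}\label{thm:radius}
There is an absolute constant $d_0$ with the following property. For every $0<\varepsilon<1/2$ and all sufficiently large $n$, the quadratic $f_n$ is $d_0$-sparse, has $O(n)$-bit coefficients, and is computable in time polynomial in $n$. Every $(1/2-\varepsilon)n$-descent of $f_n$ from $(0,\dots,0)$ to a $1$-minimum has $2^{\Omega_\varepsilon(n)}$ steps. In particular, for every $1\le k\le(1/2-\varepsilon)n$, every $k$-flip local search method takes that many steps.
\end{thm}

\begin{proof}
Only the number of steps remains to be checked. Call $\vx$ \emph{legal} if $P(\vx)=0$. The first bracket of $P$ is nonnegative by parity, and each bracket in its last sum is nonnegative by the triangle inequality. So $P\ge0$, and $\vx$ is legal if and only if the following three conditions hold:
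\begin{enumerate}
\item[(i)] there is a pointer $p$;
\item[(ii)] all gates outside $[p,p+s]$ are correct;
\item[(iii)] there is at most one break, and if there is one, it lies in the chain of gate $p$ and $e_p=0$.
\end{enumerate}
In particular, $0\le\lambda\le R+1$ at legal vectors.

For a legal vector write $p=(i+1)s+o$ with $0\le o<s$, and let its \emph{time} $t$ be the number held by round $i$. The interval $[p,p+s]$ meets only rounds $i+1$ and $i+2$. We call the other $L-2$ rounds \emph{settled}. Their gates are correct, their chains are constant, and
\begin{equation}\label{eq:settled}
\text{round $i-j$ holds $(t-j)\bmod 2^K$}\qquad(0\le j\le L-3).
\end{equation}
If $o<K$, the double sum in $\tau$ equals
\[
\sum_{l<o}2^lu_{i+1,l}+2^oc_{i,o}+\sum_{l\ge o}2^lu_{i,l}=t+1,
\]
because $c_{i,0}=1$ and $u_{i,l}+c_{i,l}=u_{i+1,l}+2c_{i,l+1}$ for $l<o$. If $o\ge K$, it equals the number held by round $i+1$, which is $(t+1)\bmod2^K$. Therefore
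\begin{equation}\label{eq:clock}
\tau\le s(t+1)+o,\qquad\text{with equality if }t<2^K-1.
\end{equation}

\emph{Every $\vx$ with $F(\vx)\le F(\vx^0)$ is legal and has time $t\ge2^{K-1}$.} The vector $\vx^0$ is legal, so $\vx$ is legal by the choice of $W$. The bounds on $\lambda$ then give $\tau(\vx)\ge\tau(\vx^0)=s(2^{K-1}+1)$, and \eqref{eq:clock} gives $t\ge2^{K-1}$.

\emph{A legal vector of time $t<2^K-2$ is not a $1$-minimum of $F$.} There are three cases.
\begin{enumerate}
\item There is a break, say $w_{p,j}=1$. Flip $y_{p,j+1}$. The break moves to $j+1$, or disappears if $j=R-1$. The vector stays legal, $\tau$ is unchanged, and $\lambda$ drops by one.
\item There is no break and $e_p=1$. Flip $v_p$. This makes gate $p$ correct, and it affects $e_g$ only for $g\in[p,p+s]$. It creates one break, at position $0$, if $p\in\mathcal O$, and none otherwise. The vector stays legal, $\tau$ is unchanged by \eqref{eq:clock}, and $\lambda$ drops from $R+1$ to $R$ or $0$.
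\item There is no break and $e_p=0$. Flip $a_p$. The vector stays legal, because gate $p$ is correct. The pair $(t,o)$ becomes $(t,o+1)$, or $(t+1,0)$ if $o=s-1$. By \eqref{eq:clock}, $\tau$ grows by one, while $\lambda$ grows by at most $R+1$.
\end{enumerate}
In each case $F$ decreases.

\emph{Legal vectors with times $t,t'\ge2^{K-1}$ and $|t-t'|\ge L$ are at distance greater than $(1/2-\varepsilon)n$.} At least $L-4$ rounds are settled in both vectors. For large $n$ we have $2^{K-1}\ge L$, so no reduction modulo $2^K$ takes place in \eqref{eq:settled}. Hence each of these rounds holds different numbers in the two vectors. By Lemma~\ref{lem:code}, the number of chain variables in which the vectors differ is at least
\[
(L-4)\big(\tfrac12-\eta\big)JR\ \ge\ (1-\eta)^2\big(\tfrac12-\eta\big)n\ >\ \big(\tfrac12-\varepsilon\big)n.
\]

Now consider a $(1/2-\varepsilon)n$-descent of $f_n$ from $(\vx^0,\vz^0)$ to a $1$-minimum. By Lemma~\ref{lem:quad}(a) and the first claim, the $\vx$-part of every iterate is legal and has time at least $2^{K-1}$. The time starts at $2^{K-1}$. By Lemma~\ref{lem:quad}(b) and the second claim, it ends at $2^K-2$ or more. By the third claim, it changes by less than $L$ in each step. So there are at least $(2^{K-1}-2)/L=2^{\Omega_\varepsilon(n)}$ steps.
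\end{proof}

\section{The construction for the optimal base}\label{sec:base}

Most variables of $f_n$ are copies, so the exponent in Theorem~\ref{thm:radius} is small. We now store the counter more economically, by its residues modulo several primes. This is a Chinese remainder code (see \cite{GRS}), with randomly chosen primes. The objective is that of a subset sum problem. For the related problem of scheduling two machines, Rohwedder, Safari and Vredeveld \cite{RSV} showed that \emph{some} sequence of improving $3$-swaps can be exponentially long; here all descents will be long. The notation of Section~\ref{sec:radius} is not used again.

Let $n$ be large and let $6\le k_0\le k\le n/2$ be integers. With $H$ denoting the binary entropy function, put
\[
\delta=\frac kn,\qquad
\rho(\delta)=\max\Big\{1-H(\delta)-\delta,\ \frac{1-H(\delta)}2\Big\},\qquad
\Delta=\frac n{k_0}+\sqrt{n\log n}.
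\]
The function $\rho$ is positive on $[0,1/2)$ and tends to $1$ as $\delta\to0$. Let
\[
\ell=\min\{\lfloor k_0/2\rfloor-2,\ \lfloor\sqrt n\rfloor\},\qquad h=\lceil\sqrt{n\log n}/\ell\rceil,\qquad B=h\ell,
\]
and let $m$ be the largest integer with $mh(\ell+4)+\ell+1+\lfloor n/(\ell+2)\rfloor\le n$. Then, with absolute implied constants,
\begin{equation}\label{eq:sizes}
\sqrt{n\log n}\le B\le2\Delta,\qquad n-O(\Delta)\le mB\le n,\qquad m\log n\le\Delta.
\end{equation}

The construction depends on distinct primes $p_1,\dots,p_m\in(2^{B-1},2^B)$, with product $\Pi$, and on an integer $\theta\in[0,\Pi)$. Put $r_j=2^B-p_j$. We use the following variables, padded with unused ones to a total of $n$.

\emph{Registers.} For $1\le j\le m$ and $0\le i<h$, a group of $\ell$ variables represents in binary a digit $d_{j,i}\in[0,2^\ell)$. Register $j$ has the value $y_j=\sum_i2^{i\ell}d_{j,i}$.

\emph{Tokens.} For each such $j$ and $i$ there is a variable $z_{j,i,a}$ for every $a$ in
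\[
A_{j,i}=\big\{0,\ 1,\ \lfloor r_j/2^{i\ell}\rfloor,\ \lfloor r_j/2^{i\ell}\rfloor+1\big\}.
\]
It signals that $a2^{i\ell}$ has yet to be added to register $j$, and $1$ to every later register.

\emph{Quotient.} There are $\ell+1$ variables of weight $1$ and $\lfloor n/(\ell+2)\rfloor$ variables of weight $\ell+2$. Their weighted sum $q$ can take every integer value in $[0,n]$.

Define the linear forms
\begin{gather*}
\sigma=\sum_{j,i,a}z_{j,i,a},\qquad
Y_j=y_j+\sum_{i,a}a2^{i\ell}z_{j,i,a}+\sum_{j'<j}\sum_{i,a}z_{j',i,a},\\
\mu=\sum_jY_j+\sum_{j,i,a}\big((m-j+1)h-i\big)z_{j,i,a}.
\end{gather*}
By the Chinese remainder theorem, applied to each coefficient, there is a linear form $S$ in the register and token variables, with coefficients in $[0,\Pi)$, such that $S\equiv Y_j\pmod{p_j}$ for all $j$. Finally, put
\[
t=\theta-S+\Pi q,\qquad g_n=\big(\Lambda_2(\sigma-1)+\Lambda_1t+\mu\big)^2,
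\]
where $\Lambda_1=1+\max\mu$ and $\Lambda_2=1+2\max|\Lambda_1t+\mu|$, the maxima being over all binary vectors. All coefficients have $O(n)$ bits. At every vector we have $0\le\mu<\Lambda_1$ and
\begin{equation}\label{eq:crt}
Y_j+t\equiv\theta\pmod{p_j}\qquad(1\le j\le m).
\end{equation}

\begin{thm}\label{thm:base}
There is an absolute constant $C$ with the following property. For all sufficiently large $n$ and all $6\le k_0\le k\le n/2$, the primes, the offset $\theta$, and an initial vector can be chosen so that every $k$-descent of $g_n$ from that vector to a $k_0$-minimum has at least
\[
\Big\lfloor2^{\,\rho(k/n)\,n-C\left(n/k_0+\sqrt{n\log n}\right)}\Big\rfloor
\]
steps.
\end{thm}

\begin{proof}
Let $T=\lfloor2^{\rho(\delta)n-C_1\Delta}\rfloor$ for a large absolute constant $C_1$, and let $C=C_1+3$. We may assume $T\ge3$, since otherwise the asserted bound is zero. By \eqref{eq:sizes} we have $\Pi>2^{(B-1)m}=2^{n-O(\Delta)}$, so $T\le\Pi$ if $C_1$ is large enough.

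Suppose that the registers and tokens are given, and that $t^*\in[0,\Pi)$ satisfies \eqref{eq:crt} in place of $t$. Then $(t^*-\theta+S)/\Pi$ is an integer strictly between $-1$ and $n+1$. So the quotient variables can be set to make $t=t^*$.

In the initial vector, $z_{1,0,1}$ is the only token equal to $1$, so that $Y_j=y_j+1$. We choose $y_j\equiv\theta-T\pmod{p_j}$ and set the quotient to make $t=T-1$. By the choice of $\Lambda_2$, every vector that is at least as good has $\sigma=1$. It then has $|\Lambda_1t+\mu|<\Lambda_1T$, and hence $-T\le t<T$. Call a vector \emph{legal} if $\sigma=1$ and $-T\le t<T$.

\emph{A legal vector with $t\ge1$ is not a $k_0$-minimum.} Let $z_{j,i,a}$ be its token. Write $d_{j,i}+a=d'+2^\ell a'$ with $0\le d'<2^\ell$. Since $a=\lfloor r/2^{i\ell}\rfloor+c$ for some $r\in\{0,r_j\}$ and $c\in\{0,1\}$, we have $a'=\lfloor r/2^{(i+1)\ell}\rfloor+c'$ with $c'\in\{0,1\}$. Thus $a'\in A_{j,i+1}$ if $i<h-1$, and $a'\in\{0,1\}$ if $i=h-1$. Replace the digit $d_{j,i}$ by $d'$, and replace the token as shown in Table~\ref{tbl:moves}.

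\begin{table}[ht]
\centering
\begin{tabular}{lllcc}
\toprule
Case & New token & Effect on $Y_1,\dots,Y_m$ & Change in $\mu$ & $t^*$\\
\midrule
$i<h-1$ & $z_{j,i+1,a'}$ & none & $-1$ & $t$\\
$i=h-1$, $a'=1$ & $z_{j,0,r_j}$ & $Y_j$ drops by $p_j$ & $h-1-p_j<0$ & $t$\\
$i=h-1$, $a'=0$, $j<m$ & $z_{j+1,0,1}$ & none & $-1$ & $t$\\
$i=h-1$, $a'=0$, $j=m$ & $z_{1,0,1}$ & each grows by $1$ & $<\Lambda_1$ & $t-1$\\
\bottomrule
\end{tabular}
\caption{The improving move at a legal vector with token $z_{j,i,a}$.}\label{tbl:moves}
\end{table}

The value $t^*$ in the last column lies in $[0,\Pi)$ and satisfies \eqref{eq:crt} for the new $Y_1,\dots,Y_m$. So we can adjust the quotient to make $t^*$ the new value of $t$. At most $\ell+2$ register and token variables were flipped, so $S$ changed by at most $(\ell+2)(\Pi-1)$. Consequently $q$ has to change by at most $\ell+2$. Exactly $\lfloor q/(\ell+2)\rfloor$ variables of weight $\ell+2$ are equal to $1$, so the adjustment flips at most one of them and at most $\ell+1$ variables of weight $1$. Altogether at most $2\ell+4\le k_0$ variables are flipped. In every row of the table, $\Lambda_1t+\mu$ decreases and remains nonnegative. Hence $g_n$ decreases.

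Call two legal vectors a \emph{shortcut} if their distance is at most $k$ and their values $t,t'$ satisfy $|t-t'|>2^B$. If there is no shortcut, then a $k$-descent from the initial vector to a $k_0$-minimum has at least $(T-1)/2^B\ge2^{\rho(\delta)n-C\Delta}$ steps, as required.

\emph{For some choice of the primes and of $\theta$ there is no shortcut.} The interval $(2^{B-1},2^B)$ contains $\Omega(2^B/B)$ primes. Since $mB\le n$, they can be split into $m$ classes, each of size at least $2^B/n^2$. Choose $p_j$ uniformly from class $j$, independently for different $j$, and then choose $\theta$ uniformly from $[0,\Pi)$.

Suppose that a shortcut has register values $y_j$ and $y'_j$, and that its tokens belong to registers $j_0$ and $j'_0$. Write $[\,\cdot\,]$ for the indicator of a condition. For each of the at least $m-2$ indices $j\notin\{j_0,j_0'\}$, congruence \eqref{eq:crt} reads
\begin{equation}\label{eq:pair}
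y_j+[j>j_0]+t\ \equiv\ \theta\ \equiv\ y'_j+[j>j'_0]+t'\pmod{p_j}.
\end{equation}
Thus $p_j$ divides
\[
D_j=(t-t')+(y_j-y'_j)+[j>j_0]-[j>j'_0].
\]
As $2^B<|t-t'|\le2T$ and $|y_j-y'_j|<2^B$, we have $0<|D_j|\le2^{n+2}$. A fixed integer in this range has at most $n$ prime factors greater than $2^{B-1}$. So it is divisible by $p_j$ with probability at most $n^32^{-B}<1$.

We apply the union bound in two ways, using $V=\sum_{i\le k}\binom ni\le2^{H(\delta)n}$. First, the integers $D_j$ are determined by $j_0$, $j_0'$, the difference $t-t'$, and the componentwise difference of the register variables. The last of these is a vector in $\{0,\pm1\}^{mB}$ with at most $k$ nonzero entries. By \eqref{eq:sizes}, a shortcut therefore exists with probability at most
\[
m^2\cdot4T\cdot2^kV\cdot\big(n^32^{-B}\big)^{m-2}\ \le\ T\,2^{-(1-H(\delta)-\delta)n+O(\Delta)}.
\]
Second, fix $j_0$, $j'_0$, $t$, $t'$, and the register variables of both vectors. Given the primes, the residues of $\theta$ are independent and uniform. So the left congruences in \eqref{eq:pair} hold independently, each with probability at most $2^{1-B}$. A shortcut therefore exists with probability at most
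\[
m^2\cdot(2T)^2\cdot2^nV\cdot\big(n^32^{-B}\cdot2^{1-B}\big)^{m-2}\ \le\ T^2\,2^{-(1-H(\delta))n+O(\Delta)}.
\]
The implied constants do not depend on $C_1$. By the definitions of $\rho$ and $T$, one of the two bounds is less than $1$ when $C_1$ is large enough.
\end{proof}

As before, complementing variables makes the initial vector $(0,\dots,0)$. With $k_0=k$, the theorem gives $2^{(1-O(1/k))n}$ steps for fixed $k$, and $2^{(\rho(\delta)-o(1))n}$ steps for $k=\lfloor\delta n\rfloor$ with fixed $0<\delta<1/2$.

\section{Upper bounds for the $k$-flip neighborhood}\label{sec:upper}

The appearance of codes in both constructions is unavoidable. Let $A(n,r)$ be the largest size of a subset of $\{0,1\}^n$ whose pairwise distances are at least $r$. The estimates for $A$ below are the classical sphere-packing bound and a form of Plotkin's bound \cite{Plotkin}.

\begin{thm}\label{thm:upper}
Let $1\le k\le n$. For every real function $f$ on $\{0,1\}^n$ and every initial vector, the method that always moves to a best vector within distance $k$ stops after at most $2A(n,k+1)-1$ steps. Moreover,
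\[
A(n,k+1)\le\min\Big\{2^n\Big/\binom n{\lfloor k/2\rfloor},\ \ (n+1)\,2^{\max\{0,\,n-2k-1\}}\Big\}.
\]
In particular, $2n+1$ steps suffice if $k\ge\lfloor n/2\rfloor$.
\end{thm}

\begin{proof}
Let $\vx^0,\vx^1,\dots$ be the iterates. If $j\ge i+2$, then $f(\vx^j)<f(\vx^{i+1})$, so $\vx^j$ is at distance greater than $k$ from $\vx^i$. Hence at most $A(n,k+1)$ iterates have an even index.

Now take any set with pairwise distances greater than $k$. The balls of radius $\lfloor k/2\rfloor$ around its elements are disjoint, which gives the first estimate. If $n\le2k+1$, the corresponding $\pm1$ vectors have pairwise negative inner products, so there are at most $n+1$ of them. If $n>2k+1$, apply this to each of the $2^{n-2k-1}$ subcubes obtained by fixing the first $n-2k-1$ coordinates.
\end{proof}

Let $N(n,k)$ be the number of steps in a shortest $k$-descent to a $k$-minimum, maximized over all instances of \eqref{eq:qubo} and all initial vectors. Theorems~\ref{thm:radius}, \ref{thm:base} (with $k_0=k$), and \ref{thm:upper} together give the following.

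\begin{cor}
Let $k=k(n)$ satisfy $1\le k\le n$.
\begin{enumerate}
\item[(a)] $N(n,k)=2^{\Omega(n)}$ if and only if $\limsup k/n<1/2$.
\item[(b)] If $k\to\infty$, then $N(n,k)=2^{n-o(n)}$ if and only if $k=o(n)$.
\end{enumerate}
Both lower bounds are attained by instances with $O(n)$-bit coefficients.
\end{cor}

\end{document}
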